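# A Short Proof of the Phase Transition of Treewidth in Random Constraint Satisfaction Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Treewidth governs the cost of decomposition methods for constraint satisfaction and Bayesian network inference. Gao proved that a union of $m$ random $d$-cliques on $n$ vertices typically has treewidth $o(n)$ when $m/n<1/(d(d-1))$, and linear treewidth when $m/n>\ln 2/(d\ln 3-\ln(1+2^d))$. We give a short, self-contained proof. The first statement follows by counting cycles. The second follows by cutting the graph into many parts instead of two, after which the crudest union bound is enough. The proof needs no Stirling estimate, concentration inequality, or theorem on the components of a random hypergraph.

## 1 INTRODUCTION

Many algorithms for constraint satisfaction problems (CSPs) and Bayesian networks work along a tree decomposition, at a cost exponential in its width. It is therefore useful to know at which densities a random instance has small treewidth. Gao [1, Theorem 4.1] showed that for $m$ random constraints of order $d$ on $n$ variables, with probability tending to one, the treewidth is $o(n)$ if $m/n<1/(d(d-1))$ and is linear in $n$ if $m/n$ exceeds

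$$c=\frac{\ln 2}{d\ln 3-\ln(1+2^d)}.$$

For the first half, Gao quotes the structure theorem for subcritical random hypergraphs. For the second, he extends an argument of Kloks [2] that counts separations into two balanced sides. This requires a maximization over the sizes of the sides and an estimate, by Stirling's formula, of the number of separators. For $d=2$, a long refinement of that argument lowers the constant from $1.18$ to $1.073$ [3].

For $d=2$ the exact threshold is $1/2$, as Lee, Lee and Oum [4] showed using the expansion of the giant component. More elementary proofs are now available. Krivelevich [5] extracts an expander from the giant component by local sparsity. Feige, Hermon and Reichman [6] combine repeated separation with an exponential bound on the probability of having no giant component. Do, Erde and Kang [7] find a large tree of bounded degree and sprinkle further edges on it. These proofs reach a better constant for graphs, but each first needs a result on large components.

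In this paper we prove Gao's theorem for every $d$ directly from the definition of treewidth. A graph of small treewidth falls into $r$ small parts after a few vertices are removed. There are at most $(r+1)^n$ such partitions, and a random constraint is compatible with a given one with probability $O(r^{1-d})$. For large $r$ only the exponents of $r$ matter, so the union bound succeeds at any fixed density above $1/(d-1)$. Gao's constant is such a density.

The first moment method for treewidth comes from [2, 1]. Our two deterministic lemmas are standard, and we prove both. The fact that sparse random graphs resist being broken into small pieces also appears in [8, 9], where local sparsity is the main tool. Our contribution is the observation that, with many parts, a bare count of partitions replaces all these estimates.

Section 2 contains the two lemmas and section 3 defines the random model. Section 4 completes the proof. Sections 5 and 6 are supplements, on two-layer Bayesian networks and on the exact threshold. Section 7 concludes.

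## 2 HYPERGRAPHS AND TREE DECOMPOSITIONS

Throughout, $d\ge 2$ is fixed and $V$ is a set of $n\ge d$ vertices.

**Definition 2.1** *A tree decomposition of a graph is a tree with a set of vertices $B_x$, called a bag, at each node $x$, such that*

1. *the two ends of each edge lie together in some bag, and*
2. *for each vertex, the nodes whose bags contain it form a nonempty subtree.*

*The treewidth is the least $w$ for which some tree decomposition has all bags of size at most $w+1$.*

### 2.1 FEW CYCLES GIVE SMALL TREEWIDTH

A $d$-uniform hypergraph $H$ is a family of $d$-subsets of $V$, called hyperedges. Its *primal graph* joins two vertices whenever they share a hyperedge. Its *incidence graph* is the bipartite graph that joins each hyperedge to its $d$ vertices.

**Lemma 2.1** *If the incidence graph of $H$ has $z$ cycles, then the primal graph has treewidth at most $d-1+z$.*

*Proof:* Pick a vertex of $V$ on each cycle, and let $Z$ be the set of picked vertices. Deleting $Z$ from the incidence graph leaves a forest; add edges to make it a tree. Give each remaining vertex $v$ the bag $\{v\}\cup Z$, and each hyperedge $e$ the bag $e\cup Z$. A vertex of $Z$ lies in all bags, and any other vertex lies in the bags of a star. So this is a tree decomposition, with bags of size at most $d+z$. ∎

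### 2.2 SMALL TREEWIDTH GIVES MANY SMALL PARTS

The next lemma is a form of the separator theorem of Robertson and Seymour [10]. See Dvořák and Wood [11] for sharper versions with many parts.

**Lemma 2.2** *Let $G$ be a graph on $V$ with treewidth $w$, and let $r$ be a positive integer. Then $V$ has a partition into possibly empty sets $S,V_1,\dots,V_r$ such that $|S|\le r(w+1)$, each $|V_i|\le 2n/r$, and no edge joins two different sets $V_i$.*

*Proof:* Root a tree decomposition with bags of size at most $w+1$. We may assume that each node has at most two children, since a node with more can be replaced by a path of copies of itself, each taking one child. Let $U_x$ be the union of the bags at $x$ and its descendants.

If the graph has more than $n/r$ vertices, choose a deepest node $x$ with $|U_x|>n/r$. Put $B_x$ into $S$, and let $U_x\setminus B_x$ be the next part. This part has at most $2n/r$ vertices, because it is covered by the sets $U_y$ of the children $y$ of $x$. Its vertices occur only in bags below $x$, so all their neighbors lie in $U_x$.

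Delete $U_x$ from the graph and from all bags, and repeat with the same value of $n/r$. Each round deletes more than $n/r$ vertices, so there are at most $r-1$ rounds. The at most $n/r$ vertices left over form the last part. ∎

## 3 GRAPHS OF RANDOM CLIQUES

Write $N=\binom nd$.

**Definition 3.1** [1] *The random hypergraph $G^d(n,m)$ consists of $m$ of the $N$ possible hyperedges, chosen uniformly without replacement. Its primal graph is the graph of random cliques $G_C^d(n,m)$.*

Thus $G_C^d(n,m)$ is the primal graph of a random CSP with $m$ constraints of order $d$. We use only two properties of this model. For any $\ell$ distinct $d$-sets,

$$\Pr\{\text{all of them are hyperedges}\}\le (m/N)^\ell. \tag{1}$$

For any family $F$ of at most $qN$ $d$-sets,

$$\Pr\{\text{every hyperedge belongs to }F\}\le q^m. \tag{2}$$

Indeed, these probabilities are $\binom m\ell/\binom N\ell$ and $\binom{|F|}m/\binom Nm$, and $\binom aj/\binom bj\le(a/b)^j$ whenever $a,j\le b$.

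## 4 TREEWIDTH OF RANDOM CSPS

We now prove Gao's theorem, with explicit bounds and with both endpoints included.

**Theorem 4.1** *Let $w$ be the treewidth of $G_C^d(n,m)$, and let $c=\frac{\ln 2}{d\ln 3-\ln(1+2^d)}$.*

1. *If $\frac mn\le\frac1{d(d-1)}$, then $E\{w\}\le d-1+\ln n$.*
2. *There is a $\delta=\delta(d)>0$ such that, if $\frac mn\ge c$ and $n$ is large, then $\Pr\{w\le\delta n\}\le 2^{-n}$.*

*In particular, with probability tending to one, $w=o(n)$ in the first case and $w>\delta n$ in the second.*

*Proof:* **Part 1.** A cycle of length $2\ell$ in the incidence graph, where $2\le\ell\le n$, can be listed in $2\ell$ ways as $v_1,e_1,\dots,v_\ell,e_\ell$. Here the $v_i$ are distinct, the $e_i$ are distinct, and $e_i$ contains $v_i$ and $v_{i+1}$, with indices modulo $\ell$. There are at most $n(n-1)^{\ell-1}$ choices for the vertices and at most $\binom{n-2}{d-2}$ for each $e_i$. Moreover,

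$$\binom{n-2}{d-2}\frac mN=\frac{d(d-1)m}{n(n-1)}\le\frac1{n-1}.$$

By (1), the expected number of these cycles is at most $\frac{n}{2\ell(n-1)}\le\frac1\ell$. Lemma 2.1 gives

$$E\{w\}\le d-1+\sum_{\ell=2}^n\frac1\ell\le d-1+\ln n,$$

and Markov's inequality gives $\Pr\{w>\sqrt n\}\to0$.

**Part 2.** Strict convexity of $x^d$ gives $3^d<(2^d+4^d)/2=2^{d-1}(1+2^d)$, which says that $(d-1)c>1$. We may therefore fix an integer $r$ so large that

$$q=\frac{d+2^d}{r^{d-1}}\quad\text{satisfies}\quad (r+1)\,q^{c}\le\frac12.$$

In particular, $q<1$. Put $\delta=1/(2r^d)$ and let $n\ge 2r^d$. If $w\le\delta n$, then $w+1\le n/r^d$, so Lemma 2.2 gives a partition $S,V_1,\dots,V_r$ with

$$|S|\le n/r^{d-1}\quad\text{and}\quad |V_i|\le 2n/r. \tag{3}$$

Since hyperedges are cliques, every hyperedge either meets $S$ or lies inside one $V_i$.

For a fixed partition satisfying (3), the proportion of $d$-sets that meet $S$ or lie inside one $V_i$ is at most

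$$d\,\frac{|S|}{n}+r\left(\frac2r\right)^d\le q.$$

There are at most $(r+1)^n$ partitions. By (2),

$$\Pr\{w\le\delta n\}\le (r+1)^n q^m\le\big((r+1)q^c\big)^n\le 2^{-n}. \qquad ∎$$

Part 2 uses only the inequality $(d-1)c>1$. It therefore holds with $c$ replaced by any constant above $1/(d-1)$, with $\delta$ depending on that constant. For graphs, this covers every fixed ratio $m/n>1$.

In part 1, if $\lambda=d(d-1)m/n<1$, the same count gives at most $\lambda^\ell/\ell$ expected cycles of length $2\ell$. Hence $E\{w\}\le d-1+\ln\frac1{1-\lambda}$, and the expected treewidth is bounded at every fixed density below $1/(d(d-1))$.

**Corollary 4.1** *Consider a random CSP of order $d$ with $m/n\ge c$ and domain size at least two. With probability tending to one, any algorithm that lists all assignments to each bag of a tree decomposition of the primal graph takes at least $2^{\delta n}$ steps.*

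## 5 TREEWIDTH OF TWO-LAYER BAYESIAN NETWORKS

In the two-layer model of [1], each of $m$ lower nodes independently chooses a uniform set of $d$ parents among $n$ upper nodes. The *moral graph* makes each lower node, together with its parents, into a clique. The argument above also gives Theorem 5.1 of [1].

**Theorem 5.1** *With probability tending to one, the moral graph has treewidth $o(n)$ if $\frac mn\le\frac1{d(d-1)}$, and treewidth greater than $\delta n$ if $\frac mn\ge c$.*

*Proof:* Let $H$ be the hypergraph of distinct parent sets. Property (2) holds by independence. Property (1) holds because $\ell$ given sets can be assigned to distinct lower nodes in at most $m^\ell$ ways, each occurring with probability $N^{-\ell}$. So the proof of Theorem 4.1 applies to the treewidth $w$ of the primal graph of $H$.

The moral graph contains this primal graph, so its treewidth is at least $w$. In the other direction, take the decomposition built in Lemma 2.1. For each lower node $u$ with parent set $e$, attach a leaf with bag $e\cup\{u\}$ to the node $e$. This decomposes the moral graph with width at most $d+z$, and $E\{z\}\le\ln n$ in the sparse case. ∎

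## 6 THE EXACT THRESHOLD

Nothing above depends on this section. With a Chernoff bound, Lemma 2.2 also closes the interval between the two densities in Theorem 4.1. For $d=2$ the result is due to Lee, Lee and Oum [4]. The reduction to an exponential bound on component sizes follows the idea of Feige, Hermon and Reichman [6]. The search is a version of that of Krivelevich and Sudakov [12], which Cooley, Kang and Person [13] extended to hypergraphs.

**Theorem 6.1** *For each $a>\frac1{d(d-1)}$ there is a $\delta>0$ such that, if $m\ge an$, the treewidth $w$ of $G_C^d(n,m)$ satisfies $\Pr\{w\le\delta n\}\to0$.*

*Proof:* Choose $b$ with $\frac1{d(d-1)}<b<a$, and let $H$ contain each $d$-set independently with probability $p=bn/N$. By Chebyshev's inequality, $H$ has at most $m$ hyperedges with probability tending to one. In that case, adding uniformly chosen hyperedges extends it to $G^d(n,m)$. So it suffices to treat the primal graph $G$ of $H$.

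For $0<\alpha<1/3$, put $t=\lceil\alpha n\rceil$ and $M=\binom{n-3t}{d-1}$. Then $(d-1)pM\to d(d-1)b(1-3\alpha)^{d-1}$. Fix $\alpha$ so small that, for large $n$,

$$(d-1)pM\ge1+2\alpha. \tag{4}$$

Fix a set $S$ with $|S|\le t$. We search $G-S$ in rounds, starting with an empty queue and with all vertices outside $S$ *unseen*. All choices follow a fixed order. A round has three steps.

1. If the queue is empty, move an unseen vertex into it. Let $v$ be the first vertex of the queue.
2. While some untested $d$-set consists of $v$ and $d-1$ unseen vertices, test whether it is a hyperedge. If it is, move those $d-1$ vertices into the queue.
3. Remove $v$ from the queue.

No set is tested twice. Hence the answers, continued by fresh coin tosses when the search ends, are independent trials with success probability $p$. Let $X$ count the successes among the first $tM$ trials. By (4), its mean $\mu$ is at least $(1+2\alpha)t/(d-1)$.

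Suppose that every component of $G-S$ has at most $\alpha t$ vertices. The queue always lies in one component, so at most $(1+\alpha)t$ vertices enter it during the first $t$ rounds. At least $n-3t$ vertices stay unseen, so each of these rounds makes at least $M$ tests. Each success brings $d-1$ vertices into the queue, and therefore

$$X\le\frac{(1+\alpha)t}{d-1}\le(1-\eta)\mu,\qquad\text{where }\eta=\frac{\alpha}{1+2\alpha}.$$

By the Chernoff bound $\Pr\{X\le(1-\eta)\mu\}\le e^{-\eta^2\mu/2}$, this has probability at most $e^{-\gamma n}$, where $\gamma=\eta^2\alpha/(2(d-1))$.

Finally, choose $0<\sigma<\alpha$ with $(e/\sigma)^\sigma<e^\gamma$. There are at most $(e/\sigma)^{\sigma n}$ sets $S$ of size at most $\sigma n$. With probability tending to one, each of them leaves a component of $G-S$ with more than $\alpha t\ge\alpha^2n$ vertices. Lemma 2.2 with $r=\lceil2/\alpha^2\rceil$ then shows that $G$ has treewidth greater than $\sigma n/r-1$. Take $\delta=\sigma/(2r)$. ∎

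## 7 CONCLUSIONS AND FUTURE WORK

Gao's phase transition follows from two first moment counts, one of cycles and one of partitions. With two sides, the sizes of the sides and the number of separators both have to be controlled. With many parts, these details disappear into constants that a large $r$ absorbs.

The proof of Theorem 4.1 applies to any distribution of constraint scopes that satisfies (1) and (2). We have not tried to optimize $\delta$, and the value obtained is small. It would be useful to find an equally direct count that reaches the exact threshold without the search of section 6.
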